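# Stable linear prediction of Banach-valued autoregressions and the hereditary approximation property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The component-wise estimator of an autoregressive operator on a separable Banach space $B$ is computed in an auxiliary Hilbert norm supplied by Kuelbs' lemma. We show that no choice of this norm and of the truncation level makes it consistent in general. If $B$ has a closed subspace without the approximation property, there is a process $X_n=X_{n-1}/3+\varepsilon_n$, with bounded innovations and injective covariance, that no linear smoother with uniformly bounded hat matrices predicts consistently in probability. This class includes the component-wise, ridge and sieve least squares estimators. In $\mathcal C[0,1]$, $c_0$ and $L^p[0,1]$, $1\le p<\infty$, $p\neq2$, a compact autocorrelation operator can be used instead, and estimation in operator norm fails too. Conversely, if every closed subspace of $B$ has the approximation property, every square integrable ARB(1) process is predicted consistently in probability by such smoothers, with tuning that depends on its law.

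## 1. Introduction

Functional time series are usually forecast by regressing each curve on the preceding one. This regression is ill posed, and it is regularized by means of an inner product. Bosq [1] develops the principal component approach in Hilbert spaces and in $\mathcal C[0,1]$. In Hilbert spaces, Hörmann and Kidziński [8] remove the conditions on eigenvalue spacings, and Mas and Roche [14] obtain minimax prediction rates with a ridge estimator.

A separable Banach space $B$ embeds continuously in a Hilbert space, by Kuelbs' lemma [11]. Labbas and Mourid [12] use this to define a component-wise estimator, and measure its error in the weaker Hilbert norm. Ruiz-Medina and Álvarez-Liébana [19] state strong consistency in the norms of $\mathcal L(B)$ and $B$. Their Assumptions A3–A5 tie the process to the embedding. The embedding is far from unique, so one may hope to dispense with these assumptions by adapting it to the process, or by replacing truncation with another regularization.

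This paper shows that neither change suffices. We study linear smoothers, which predict by a linear combination of the observed curves, and call them *stable* when their hat matrices are uniformly bounded. The results are as follows.

1. Suppose some closed subspace of $B$ lacks the approximation property. For a certain bounded process with injective covariance, every stable smoother makes a prediction error bounded away from zero, with probability asymptotically at least $1/16$. The smoother may be tuned using both the sample and the true law.
2. Under an additional structural condition, satisfied by $\mathcal C[0,1]$, $c_0$ and $L^p[0,1]$ for $1\le p<\infty$, $p\ne2$, the autocorrelation operator can be taken compact. Assumption A3 of [19] then fails for every Kuelbs embedding.
3. If all closed subspaces of $B$ have the approximation property, stable smoothers tuned to the law predict every square integrable ARB(1) process consistently in probability. The condition in the first result is therefore exact.

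The closest earlier obstruction known to us is that of Fonf, Johnson, Pisier and Preiss [7]. They show that a space of nontrivial type without the approximation property carries a random vector that cannot be approximated in probability by its finite rank images. Our use of a heavy-tailed random series is modelled on that work. Their obstruction concerns all finite rank operators, and it disappears when $B$ has a basis. Ours persists in spaces with a basis, where consistent finite rank predictors do exist (Section 7), and for processes that lie in no proper closed subspace.

The lower bound uses the trace method of Grothendieck and Enflo [3, 13] and the examples of Davie [2] and Szankowski [20]. Approximation by operators that preserve given subspaces is studied in [4, 5], and its relation to trace formulas in [4, 10]. The two main steps here are a trace estimate valid for all smoothers at once (Lemma 6) and a trace formula under the hereditary approximation property (Lemma 7).

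Section 2 fixes notation and lists the known results used. Section 3 gives the construction and the lemmas, and Section 4 proves the lemmas. The theorems are in Section 5, followed by examples in Section 6 and comments in Section 7.

## 2. Preliminaries

Throughout, $B$ is a real, separable, infinite-dimensional Banach space. We write $f\otimes x$ for the operator $v\mapsto f(v)x$, and $|\cdot|_2$ for the Euclidean norm. An ARB(1) process is the stationary solution $X_n=\sum_{i\ge0}\rho^i\varepsilon_{n-i}$ of
$$X_n=\rho X_{n-1}+\varepsilon_n .$$
Here $\|\rho^{j}\|<1$ for some $j\geq1$, and the $\varepsilon_n$ are i.i.d., centered and square integrable. The process is ergodic. Its covariance operator is $Cf=\mathrm E\{f(X_0)X_0\}$, $f\in B^*$.

As in [19], an estimator $\widehat\rho_n$ is computed measurably from $X_0,\dots,X_{n-1}$ and applied to $X_n$. It is *predictively consistent* if $\|\widehat\rho_nX_n-\rho X_n\|\to0$ in probability.

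**Definition.** For $K\ge1$, the class $\mathcal S_n(K)$ consists of the operators
$$T=\sum_{s=0}^{n-1}w_s\otimes X_s,\qquad w_s\in B^*,$$
whose hat matrix $(w_s(X_t))_{0\le s\le n-1,\ 0\le t\le n-2}$ has spectral norm at most $K$.

For such $T$, every $g\in B^*$ and every $c\in\mathbb R^{n-1}$,
$$\Big|g\Big(T\sum_{t=0}^{n-2}c_tX_t\Big)\Big|\le K\,|c|_2\Big\{\sum_{s=0}^{n-1}g(X_s)^2\Big\}^{1/2}.\tag{1}$$

By a *Kuelbs space* we mean any Hilbert space $\widetilde H$ containing $B$ continuously and densely. On it, let
$$C_n=\frac1n\sum_{s=0}^{n-1}\langle\cdot,X_s\rangle X_s,\qquad D_n=\frac1{n-1}\sum_{s=0}^{n-2}\langle\cdot,X_s\rangle X_{s+1}.$$
Let $(C_{n,j},\phi_{n,j})$ be the eigenpairs of $C_n$ with $C_{n,j}>0$, in decreasing order. Let $(C_j,\phi_j)$ be their population counterparts, and put $\Pi^k=\sum_{j\le k}\langle\cdot,\phi_j\rangle\phi_j$. Assumption A3 of [19] says that $\|\Pi^k\rho-\rho\|_{\mathcal L(B)}\to0$.

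**Lemma 1.** *Let $n\ge2$ and $|a_j|,|b_j|\le1$. In any Kuelbs space put*
$$\Psi=\sum_ja_j\langle\cdot,\phi_{n,j}\rangle\phi_{n,j},\qquad\Theta=\sum_j\frac{b_j}{C_{n,j}}\langle\cdot,\phi_{n,j}\rangle\phi_{n,j}.$$
*Then $\Psi D_n\Theta\in\mathcal S_n(2)$.*

The choice $a_j=b_j=\mathbf 1_{j\le k}$ gives the component-wise estimator $\widetilde\rho_k$ of [19]. The choice $a_j=1$, $b_j=C_{n,j}/(C_{n,j}+\alpha)$ gives the ridge estimator. Least squares regression of $X_{t+1}$ on finitely many functionals of $X_t$ belongs to $\mathcal S_n(1)$: apart from a row of zeros, its hat matrix is an orthogonal projection.

A space has the *approximation property* (AP) if its identity can be approximated by finite rank operators uniformly on each compact set. It has the *hereditary approximation property* (HAP) if all its closed subspaces have the AP. It has *nontrivial type* if it has Rademacher type $p$ for some $p>1$. We use the following results.

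**(F1)** A space $E$ fails the AP if and only if there are $x_j\in E$ and $f_j\in E^*$ such that $\sum\|f_j\|\|x_j\|<\infty$, $\sum f_j\otimes x_j=0$ and $\sum f_j(x_j)\neq0$ (Grothendieck; see [13, Theorem 1.e.4]).

**(F2)** The spaces $c_0$ and $\ell^p$, $1\le p<\infty$, $p\ne2$, fail the HAP. A space with the HAP has type $p$ for all $p<2$ and cotype $p$ for all $p>2$ [2, 3, 20].

**(F3)** A space without nontrivial type contains almost isometric copies of every $\ell^1_N$ [15]. Since $\ell^{3/2}$ embeds isometrically in $L^1$, it also contains almost isometric copies of every $\ell^{3/2}_N$.

**(F4)** If $B$ has nontrivial type, it contains uniformly complemented Euclidean subspaces [6, 17]. That is, for some $\kappa_0$ and every $N$ there is a biorthogonal system $(z_k,z_k^*)_{k\le N}$ such that, for all $a\in\mathbb R^N$ and $x\in B$,
$$\Big\|\sum_ka_kz_k\Big\|\le\kappa_0|a|_2,\qquad\sum_kz_k^*(x)^2\le\kappa_0^2\|x\|^2 .$$

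**(F5)** Every separable Banach space has a biorthogonal system $(y_l,g_l)$ with $\operatorname{span}\{y_l\}$ dense and $\sup_l\|y_l\|\|g_l\|<\infty$ [16].

## 3. Main assumptions and preliminary results

Let $\rho$ be a bounded operator on a Banach space $Y$. Consider numbers $\nu_j>0$ with sum $1$, a bounded sequence $f_j\in Y^*$, and vectors $x_j\in Y$ with $\sum\nu_j\|x_j\|<\infty$. Put
$$A=\sum_j\nu_jf_j\otimes x_j,\qquad Z=\overline{\operatorname{span}}\{\rho^ix_j:i\ge0,\ j\ge1\},\qquad\tau=\sum_j\nu_jf_j(\rho x_j).$$
We call $(\nu_j,x_j,f_j)$ a *trace system for $\rho$* if the following two conditions hold.

**(T1)** $A$ vanishes on $Z$, and $\tau\ne0$.

**(T2)** For some $q>1$, the series $\xi=\sum_j\theta_jx_j$ converges in $L^1(\Omega;Y)$. Here the $\theta_j$ are independent and symmetric, $|\theta_j|\le1$, and
$$\Pr(|\theta_j|\ge t)=\min(1,\nu_jt^{-q}),\qquad0<t\le1 .$$

Multiplying all the $x_j$, or all the $f_j$, by a nonzero constant preserves both conditions.

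**Lemma 2.** *(a) Suppose $Y$ has a Schauder basis and a trace system for the identity. The basis can be split into consecutive finite blocks, with coordinate projections $Q_1,Q_2,\dots$, so that the same system is a trace system for the identity of*
$$Y_0=\Big\{y\in Y:\ \|y\|_0=\sum_i2^i\|Q_iy\|<\infty\Big\}.$$
*(b) Every separable Banach space failing the HAP has a trace system for the identity.*

For a trace system in $B$, we normalize so that $\|f_j\|\le1$ and $\sum\nu_j\|x_j\|\le1$. For $U\in\mathcal L(B)$, set
$$\mathcal R(U)=\sum_j\nu_j\|Ux_j\|.$$
Then
$$\|A\|\le1,\qquad\|UA\|\le\mathcal R(U)\le\|U\|.\tag{2}$$

**Lemma 3.** *Given a trace system in $B$, there are $b>0$ and a $Z$-valued random vector $\eta$, with $\|\eta\|\le1$, such that*
$$\Pr\{\|U\eta\|\ge b\,\mathcal R(U)\}\ge1/4\qquad\text{for all }U\in\mathcal L(B).$$

The construction uses an operator $\rho$ with $\|\rho\|\le1/3$, a trace system for $\rho$, and a biorthogonal sequence $(y_l,g_l)_{l\ge1}$ such that
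$$\|y_l\|=1,\qquad g_l|_Z=0,\qquad Z+\operatorname{span}\{y_l\}\ \text{is dense in }B.$$
If $Z$ has finite codimension, we set $y_l=0$ and $g_l=0$ for all $l$ beyond that codimension. One of the following is assumed.

**Assumption S.** $\rho=I/3$ and $\sup_l\|g_l\|<\infty$.

**Assumption N.** $\rho$ is compact, $\rho^2=0$, and $\rho y_l\in Z+\operatorname{span}\{y_1,\dots,y_l\}$ for every $l$.

**Lemma 4.** *If $B$ fails the HAP, these objects can be chosen to satisfy Assumption S. If $B$ has a complemented subspace isomorphic to $Y\oplus Y$, where $Y$ has a Schauder basis and fails the HAP, they can be chosen to satisfy Assumption N.*

We now define the process. Put $\gamma_l=\max(1,\|g_1\|,\dots,\|g_l\|)$ and $p_l=2^{-6l-1}\gamma_l^{-2}$. Let $\varepsilon_t=\sigma_tV_t$, where the $\sigma_t$ are independent uniform signs. The $V_t$ are independent of the signs and are i.i.d. with the mixture law
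$$V_t=\begin{cases}\text{a copy of }\eta&\text{with probability }1/2,\\ Ay_l&\text{with probability }2^{-l-3},\quad l\ge1,\\ y_l&\text{with probability }p_l,\quad l\ge1,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$
The last case has probability at least $1/4$. The component selected in (3) is called the *label* of time $t$. Note that $\|\varepsilon_t\|\le1$ and $\|X_t\|\le3/2$. The vectors $y_l$ make the covariance injective, but each is drawn much less often than its image $Ay_l$.

**Lemma 5.** *Under Assumption S or N, $C$ is injective and $\mathrm E\,g_l(X_0)^2\le2^{-6l}$. Let $m=\lfloor\frac12\log_2n\rfloor$. There are events $E_n$, determined by the innovations and labels up to time $n-1$, which almost surely occur for all large $n$, and on which:*

*(i) no time in $\{-1,\dots,n-1\}$ has a label $y_l$ with $l>m$;*

*(ii) $\sum_{s=0}^{n-1}g_l(X_s)^2\le n2^{-5l}$ for every $l$;*

*(iii) for every $l\le m$, one has $Ay_l=\sum_{t=0}^{n-2}c_tX_t$ for some $c$ with $|c|_2^2\le17^2\,2^l/n$.*

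**Lemma 6.** *Under Assumption S or N, there are constants $c(K)>0$ with the following properties.*

*(a) On $E_n$, $\mathcal R(T-\rho)\ge c(K)$ for all $K\ge1$ and all $T\in\mathcal S_n(K)$.*

*(b) $\mathcal R(\Pi^k\rho-\rho)\ge c(1)$ for every Kuelbs space and every $k$.*

*Under Assumption S, $c(K)\ge c_*/\ln(2K)$ for some $c_*>0$.*

The remaining two lemmas serve the converse. Let $\mathbb L=L^2(\Omega;B)$, and let $G$ be a closed subspace of $L^2(\Omega)$. Call $(\zeta,\Phi)\in\mathbb L\times\mathbb L^*$ a *$G$-pair* if $f(\zeta)\in G$ for all $f\in B^*$. Its associated operator $M$ on $G$ is defined by
$$\langle Mh,h'\rangle=\Phi\big(h'\,\mathrm E(h\zeta)\big),\qquad h,h'\in G.$$
It depends bilinearly on the pair, and $\|M\|\le\|\Phi\|\|\zeta\|$.

**Lemma 7.** *If $B$ has the HAP and the operator $M$ of a $G$-pair is of trace class, then $\Phi(\zeta)=\operatorname{tr}M$.*

**Lemma 8.** *Let $B$ have the HAP, let $X$ be any ARB(1) process, and let $\delta>0$. There are finitely many $\varphi_a,\psi_a\in B^*$ such that the operators*
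$$R=\sum_a\varphi_a\otimes C\psi_a\ \text{ on }B,\qquad\bar R=\sum_a\langle\cdot,\varphi_a(X_0)\rangle\psi_a(X_0)\ \text{ on }L^2(\Omega)$$
*satisfy $\|RX_0-X_0\|_{\mathbb L}<\delta$ and $\|\bar R\|<1$.*

## 4. Proofs of the lemmas

### 4.1. Proof of Lemma 1

Define $\mathbf X:\mathbb R^n\to\widetilde H$ by $\mathbf Xe_s=X_s$. Let $Fe_s=e_{s+1}$ for $s<n-1$, and $Fe_{n-1}=0$. Then $C_n=\mathbf X\mathbf X^*/n$ and $D_n=\mathbf XF\mathbf X^*/(n-1)$.

The vectors $u_j=(nC_{n,j})^{-1/2}\mathbf X^*\phi_{n,j}$ are orthonormal. Hence $S_a=\sum a_ju_ju_j^\top$ and $S_b=\sum b_ju_ju_j^\top$ are contractions. Moreover, $\Psi\mathbf X=\mathbf XS_a$ and $\mathbf X^*\Theta\mathbf X=nS_b$. Therefore
$$\Psi D_n\Theta=\mathbf XW,\qquad W=\frac{S_aF\mathbf X^*\Theta}{n-1},\qquad W\mathbf X=\frac n{n-1}S_aFS_b .$$
The coordinates of $W$ belong to $B^*$, and the hat matrix is a submatrix of $W\mathbf X$. ∎

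### 4.2. Proof of Lemma 2

(a) Let $P_N$ be the partial sum projections. By dominated convergence, there are $0=N_0<N_1<\cdots$ such that
$$\mathrm E\|\xi-P_{N_i}\xi\|+\sum_j\nu_j\|x_j-P_{N_i}x_j\|\le4^{-i},\qquad i\ge1.$$
With $Q_i=P_{N_i}-P_{N_{i-1}}$, we get $\mathrm E\|\xi\|_0<\infty$ and $\sum\nu_j\|x_j\|_0<\infty$. The inclusion of the Banach space $Y_0$ in $Y$ is an injective contraction, so (T1) holds in $Y_0$.

For a finite set $\mathcal J$, put $\xi_{\mathcal J}=\sum_{j\in\mathcal J}\theta_jx_j$. Jensen's inequality gives $\mathrm E\|Q_i\xi_{\mathcal J}\|\le\mathrm E\|Q_i\xi\|$. For each $i$, the left side tends to $0$ as $\min\mathcal J\to\infty$. Dominated convergence in $i$ gives $\mathrm E\|\xi_{\mathcal J}\|_0\to0$, which proves (T2) in $Y_0$.

(b) Call the space $B$, and suppose first that it has type $p>1$. Apply (F1) to a subspace without the AP, normalize the nonzero terms, and extend the functionals by the Hahn–Banach theorem. This gives (T1) with $\|x_j\|=\|f_j\|=1$. For $1<q<p$,
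$$\mathrm E|\theta_j|^p\le\int_0^1pt^{p-1}\nu_jt^{-q}\,dt=\frac{p\,\nu_j}{p-q}.$$
By the type inequality, $\sum\theta_jx_j$ converges in $L^p(\Omega;B)$.

Now suppose that $B$ has no nontrivial type. By (F2) and the first case, $Y=\ell^{3/2}$ has a trace system. Take $Q_i$ and $Y_0$ from (a). Closed subspaces of $B$ of finite codimension also have no nontrivial type. Using (F3), choose successively linear maps $J_i:Q_iY\to B$ and increasing finite subsets $\mathcal F_i$ of the unit ball of $B^*$ such that:

- $2^i\|y\|\le\|J_iy\|\le2^{i+1}\|y\|$;
- $\max_{f\in\mathcal F_i}|f(v)|\ge\|v\|/2$ on the sum of the ranges of $J_1,\dots,J_i$;
- $\mathcal F_i$ annihilates the range of $J_{i+1}$.

The operator $J=\sum J_iQ_i$ is bounded from $Y_0$ to $B$. Each partial sum of the series for $Jy$ has norm at most $2\|Jy\|$. Thus $2^i\|Q_iy\|\le4\|Jy\|$, and $\|y\|\le4\|Jy\|$.

By the Hahn–Banach theorem, there is a bounded sequence $f_j'\in B^*$ with $f_j'\circ J=f_j$. Then $\sum_j\nu_jf_j'(Jx_i)Jx_j=JAx_i=0$ and $\sum_j\nu_jf_j'(Jx_j)=\tau$. Condition (T2) is preserved by $J$. So $(\nu_j,Jx_j,f_j')$ is a trace system in $B$. ∎

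### 4.3. Proof of Lemma 3

Choose $r>0$ with $\Pr(\|\xi\|>r)\le0.05$. Set $\eta=r^{-1}\xi\mathbf 1_{\|\xi\|\le r}$ and $b=1/(2r)$.

We may assume that $\delta=\mathcal R(U)/2$ is positive. Put $a_j=\|Ux_j\|/\delta$. Since $\sum\nu_ja_j=2$, we have $\sum_{a_j>1}\nu_ja_j\ge1$. For $a_j>1$,
$$\Pr(|\theta_j|a_j\ge1)\ge\min(1,\nu_ja_j).$$
These events are independent and their probabilities sum to at least $1$. So one of them occurs with probability at least $1-e^{-1}$.

If $j$ is the first index for which this happens, changing the sign of $\theta_j$ moves $U\xi$ by at least $2\delta$. At least one of the two signs therefore gives $\|U\xi\|\ge\delta$. Hence
$$\Pr(\|U\xi\|\ge\delta)\ge(1-e^{-1})/2>0.3,$$
and the truncation removes probability at most $0.05$. ∎

### 4.4. Proof of Lemma 4

A trace system for $I$, given by Lemma 2(b), is also one for $I/3$. Apply (F5) to $B/Z$, lift each vector to $B$ with at most twice its norm, and normalize. This gives Assumption S.

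For Assumption N, identify $B$ isomorphically with $Y\oplus Y\oplus W$. Take a trace system for the identity of $Y$, and take $Q_i$ and $Y_0$ from Lemma 2. The operator $\Delta=\sum2^{-i}Q_i$ is compact on $Y$. The operator $J=\sum2^iQ_i$ is bounded from $Y_0$ to $Y$, and $\Delta Jy=y$. Define
$$\rho(u,v,w)=(0,\lambda\Delta u,0),\qquad x_j'=(Jx_j,0,0),\qquad f_j'(u,v,w)=f_j(v),$$
with $\lambda>0$ small enough that $\|\rho\|\le1/3$.

Then $\rho$ is compact, $\rho^2=0$ and $\rho x_j'=(0,\lambda x_j,0)$. The operator $A'=\sum\nu_jf_j'\otimes x_j'$ satisfies
$$A'x_i'=0,\qquad A'\rho x_i'=(\lambda JAx_i,0,0)=0.$$
Also $\sum\nu_jf_j'(\rho x_j')=\lambda\sum\nu_jf_j(x_j)\ne0$, and (T2) is preserved by $J$. We thus have a trace system for $\rho$. Let $Z$ be its subspace.

Take a dense sequence $(v_i)$ in $B$. Adjoin $\rho v_1,v_1,\rho v_2,v_2,\dots$ to $Z$ one at a time, omitting vectors already in the span. This gives closed $\rho$-invariant subspaces $Z=Z_0\subset Z_1\subset\cdots$, with dense union and $\dim Z_l/Z_{l-1}=1$.

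Inductively choose $v\in Z_l\setminus Z_{l-1}$ and normalize $v-\sum_{k<l}g_k(v)y_k$ to obtain $y_l$. Then choose $g_l$ vanishing on $Z_{l-1}$ with $g_l(y_l)=1$. Assumption N follows. ∎

### 4.5. Proof of Lemma 5

For $f\in B^*$,
$$\mathrm Ef(X_0)^2=\sum_{i\ge0}\mathrm Ef(\rho^i\varepsilon_0)^2.\tag{4}$$
If $Cf=0$, all these terms vanish. Then $f(y_l)=0$ for all $l$, and $f(\rho^i\eta)=0$ almost surely. Apply Lemma 3 to $U=(f\circ\rho^i)\otimes e$, for any $e\ne0$, to get $f(\rho^ix_j)=0$ for all $j$. So $f$ also vanishes on $Z$, and $f=0$.

Next, $g_l(\rho^i\varepsilon_0)=0$ unless the label is $y_k$ with $k\ge l$. By (4),
$$\mathrm Eg_l(X_0)^2\le\tfrac98\gamma_l^2\sum_{k\ge l}p_k\le2^{-6l}.$$

Property (i) fails with probability at most $(n+1)2^{-6(m+1)}\le(n+1)n^{-3}$, which is summable.

For (ii), the maximal ergodic inequality gives
$$\Pr\Big\{\sup_n\frac1n\sum_{s=0}^{n-1}g_l(X_s)^2>2^{-5l}\Big\}\le2^{-l}.$$
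Almost surely, the bound in (ii) therefore holds for all $n$, except for finitely many $l$. For those $l$ it holds for all large $n$, by the ergodic theorem.

For (iii), consider the disjoint pairs of times $(2i,2i+1)$ in $\{0,\dots,n-2\}$. For $n\ge4$ there are at least $n/4$ of them. Let $H_l$ count the pairs whose labels are $0$ and $Ay_l$, in that order. This count is binomial with mean at least $n2^{-l-7}$, which is at least $\sqrt n/128$ for $l\le m$. Chernoff's bound gives
$$\Pr\{H_l<n2^{-l-8}\text{ for some }l\le m\}\le m\,e^{-\sqrt n/1024},$$
which is summable.

For each counted pair, $\sigma_{2i+1}Ay_l$ equals $X_{2i+1}-X_{2i}/3$ under Assumption S, and equals $X_{2i+1}$ under Assumption N. Multiply by the signs and average over the counted pairs. When $H_l\ge n2^{-l-8}$, this represents $Ay_l$ with
$$|c|_2^2\le\frac{10}{9H_l}\le\frac{17^2\,2^l}{n}.$$
Let $E_n$ be the event that (i), (ii) and these lower bounds on $H_l$ hold. The Borel–Cantelli lemma completes the proof. ∎

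### 4.6. Proof of Lemma 6

Call $v\in B$ *regular* if $\sum_l|g_l(v)|<\infty$ and $Av=\sum_lg_l(v)Ay_l$. Since $A|_Z=0$, every vector of $Z+\operatorname{span}\{y_l\}$ is regular. Under Assumption N, each $X_s$ is such a vector. Under Assumption S, $X_s=\sum3^{-i}\varepsilon_{s-i}$ is regular because $\sum_l|g_l(\varepsilon_t)|\le1$. For $h\in L^2(\Omega)$, the vector $\mathrm E(hX_0)$ is also regular, because $\sum_l\mathrm E|h\,g_l(X_0)|<\infty$ by Lemma 5.

Let $T=\sum_sw_s\otimes v_s$ be a finite sum with all $v_s$ regular. Put $U=T-\rho$ and $d_l=g_l(TAy_l)$. Then
$$\sum_j\nu_jf_j(Tx_j)=\sum_sw_s(Av_s)=\sum_ld_l,$$
and hence
$$|\tau|\le\mathcal R(U)+\sum_l|d_l|.\tag{5}$$
Since $\rho Ay_l\in Z$, inequality (2) gives, for all $k$ and $l$,
$$|g_k(TAy_l)|=|g_k(UAy_l)|\le\|g_k\|\,\mathcal R(U).\tag{6}$$

(a) Let $T\in\mathcal S_n(K)$ and work on $E_n$. For $l\le m$, inequality (1) and properties (ii)–(iii) give
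$$|d_l|\le17K\,4^{-l}.\tag{7}$$
We next show that
$$\sum_{l>m}|d_l|\le\kappa\,\mathcal R(U),\tag{8}$$
where $\kappa=0$ under Assumption N and $\kappa=3\sup_l\|g_l\|$ under Assumption S.

Under Assumption N, property (i) gives $g_l(X_s)=0$ for $l>m$ and $0\le s<n$. Thus $d_l=0$.

Under Assumption S, property (i) gives $g_l(X_s)=3^{-s}\beta_l$ for these $l$ and $s$, where $\beta_l=g_l(X_0)$. Thus
$$g_l\circ T=\beta_l\sum_s3^{-s}w_s,\qquad l>m.$$
If all these $\beta_l$ vanish, (8) is clear. Otherwise, let $i\ge0$ be the least integer such that time $-i$ has a label $y_k\ne0$ with $k>m$. For this $k$,
$$|\beta_k|\ge3^{-i}-\sum_{i'>i}3^{-i'}=\tfrac12\,3^{-i},\qquad\sum_{l>m}|\beta_l|\le\tfrac32\,3^{-i}\le3|\beta_k|.$$
Since $d_l=(\beta_l/\beta_k)\,g_k(TAy_l)$, inequality (6) yields (8).

In (5), use (6) for $l\le\min(L,m)$, (7) for $L<l\le m$, and (8) for $l>m$. For every integer $L\geq1$, this gives
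$$|\tau|\le(1+L\gamma_L+\kappa)\,\mathcal R(U)+6K\,4^{-L}.\tag{9}$$
Taking $L=\lceil\log_4(12K/|\tau|)\rceil$ proves (a), with
$$c(K)=\frac{|\tau|}{2(1+L\gamma_L+\kappa)}.$$
Under Assumption S the $\gamma_L$ are bounded, so $c(K)\ge c_*/\ln(2K)$.

(b) Let $T=\Pi^k\rho$. The scores $h_j=C_j^{-1/2}\langle X_0,\phi_j\rangle$ are orthonormal in $L^2(\Omega)$. The vector $\phi_j=C_j^{-1/2}\mathrm E(h_jX_0)$ is regular, so (5) and (6) apply.

For $g\in B^*$, the variable $g(\Pi^kX_0)$ is the orthogonal projection of $g(X_0)$ on the span of $h_1,\dots,h_k$. Also $\mathrm Ef(\rho X_0)^2\le\mathrm Ef(X_0)^2$ for all $f\in B^*$, by (4). Using (3) and (4), we obtain
$$2^{-l-3}d_l^2\le\mathrm Eg_l(T\varepsilon_0)^2\le\mathrm Eg_l(TX_0)^2\le\mathrm Eg_l(X_0)^2\le2^{-6l}.$$
Hence (7) holds with $K=1$ for every $l$, and (9) follows with $K=1$. ∎

### 4.7. Proof of Lemma 7

*Step 1: the case $M=0$.* Let $E$ be the closure of $\{\mathrm E(h\zeta):h\in G\}$. If $f$ annihilates $E$, taking $h=f(\zeta)$ gives $\mathrm Ef(\zeta)^2=0$. By separability, $\zeta\in E$ almost surely. Since $M=0$, we have $\Phi(he)=0$ for all $h\in G$ and $e\in E$. Therefore $\Phi(R\zeta)=0$ for every finite rank operator $R$ on $E$.

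Write $\zeta=\sum_i\zeta_i$, with $\zeta_i$ simple and $E$-valued, and with $\sum2^i\|\zeta_i\|_{\mathbb L}<\infty$. The vectors $2^{-i}v/\|v\|$, where $i\geq1$ and $v$ is a nonzero value of $\zeta_i$, form a relatively compact set. Since $E$ has the AP, for any $\delta>0$ some finite rank $R$ is within $\delta$ of the identity on this set. Then
$$\|R\zeta-\zeta\|_{\mathbb L}\le\delta\sum_i2^i\|\zeta_i\|_{\mathbb L}.$$
Letting $\delta\to0$ gives $\Phi(\zeta)=0$.

*Step 2: reduction of the trace norm.* Suppose that the trace norm $\mu=\|M\|_1$ is positive. Truncating the singular value decomposition gives $M_0=\sum_{k\le d}\langle\cdot,v_k\rangle u_k$, with $u_k,v_k\in G$ and
$$\|M-M_0\|_1\le\mu/8,\qquad\sum_k\|u_k\|^2=\sum_k\|v_k\|^2\le\mu .$$
By (F2) and (F4), systems $(z_k,z_k^*)_{k\le N}$ as in (F4) exist for every $N$. Define $a_k,b_k\in G$ by
$$\langle a_k,h\rangle=\Phi(hz_k)\quad(h\in G),\qquad b_k=z_k^*(\zeta).$$
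We have
$$\sum_{k\le N}\|a_k\|^2=\Phi\Big(\sum_{k\le N}a_kz_k\Big)\le\kappa_0\|\Phi\|\Big(\sum_{k\le N}\|a_k\|^2\Big)^{1/2},\qquad\sum_{k\le N}\|b_k\|^2\le\kappa_0^2\|\zeta\|^2 .$$
Both sums are thus bounded independently of $N$. Take $N$ large, keep the $d$ indices with smallest $\|a_k\|^2+\|b_k\|^2$, and renumber them. We may then assume
$$\sum_{k\le d}(\|a_k\|^2+\|b_k\|^2)\le\mu/256 .$$

Define a new $G$-pair by
$$\zeta'=\zeta+\sum_{k\le d}v_kz_k,\qquad\Phi'(\chi)=\Phi(\chi)-\sum_{k\le d}\mathrm E\{u_kz_k^*(\chi)\}.$$
Both $\|\zeta'-\zeta\|$ and $\|\Phi'-\Phi\|$ are at most $\kappa_0\sqrt\mu$. By biorthogonality, the new associated operator is
$$M'=M-M_0+\sum_{k\le d}\langle\cdot,v_k\rangle a_k-\sum_{k\le d}\langle\cdot,b_k\rangle u_k .$$
The Cauchy–Schwarz inequality gives $\|M'\|_1\le\mu/8+\mu/16+\mu/16=\mu/4$. Moreover,
$$\Phi'(\zeta')-\Phi(\zeta)=\sum_{k\le d}\big\{\langle a_k,v_k\rangle-\langle u_k,b_k\rangle-\langle u_k,v_k\rangle\big\}=\operatorname{tr}M'-\operatorname{tr}M .$$
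So the difference $\Phi(\zeta)-\operatorname{tr}M$ is unchanged.

*Step 3: iteration.* Repeat Step 2, stopping if the operator becomes zero. After $i$ steps its trace norm is at most $4^{-i}\mu$, and the next changes in $\zeta$ and $\Phi$ have norm at most $\kappa_02^{-i}\sqrt\mu$. The pairs therefore converge to a $G$-pair $(\zeta_\infty,\Phi_\infty)$ whose operator is zero. By Step 1,
$$\Phi(\zeta)-\operatorname{tr}M=\Phi_\infty(\zeta_\infty)=0.\qquad∎$$

### 4.8. Proof of Lemma 8

Let $G$ be the closure of $\{f(X_0):f\in B^*\}$ in $L^2(\Omega)$. The vectors $RX_0$ with $\|\bar R\|<1$ form a convex subset $\mathcal K$ of $\mathbb L$. If $X_0$ is not in its closure, some $\Phi\in\mathbb L^*$ satisfies $\Phi(X_0)>\sup_{\mathcal K}\Phi$.

Let $M$ be the operator of the $G$-pair $(X_0,\Phi)$. Then
$$\Phi(RX_0)=\sum_a\langle M\psi_a(X_0),\varphi_a(X_0)\rangle=\operatorname{tr}(M\bar R).$$
The operators $\bar R$ of norm less than $1$ are dense, in trace norm, among the finite rank contractions of $G$. By trace duality, $\sup_{\mathcal K}\Phi=\|M\|_1$. So $M$ is of trace class and $\Phi(X_0)>\operatorname{tr}M$, which contradicts Lemma 7. ∎

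## 5. ARB(1) estimation and prediction: Lower bounds and a converse

**Theorem 1.** *Suppose that $B$ fails the HAP. There are a constant $c>0$ and a process $X_n=X_{n-1}/3+\varepsilon_n$ in $B$, with symmetric innovations, $\|\varepsilon_n\|\le1$ and injective covariance, such that the following holds. For all numbers $K_n\ge1$ and all estimators $\widehat\rho_n\in\mathcal S_n(K_n)$,*
$$\liminf_{n\to\infty}\Pr\Big\{\|\widehat\rho_nX_n-\rho X_n\|\ge\frac c{\ln(2K_n)}\Big\}\ge\frac1{16}.$$

*Proof.* Take the process (3) under Assumption S. Condition on all innovations and labels up to time $n-1$. This fixes $E_n$ and $U=\widehat\rho_n-\rho$. We have
$$UX_n=U\rho X_{n-1}+\sigma_nUV_n .$$
For at least one value of $\sigma_n$, this vector has norm at least $\|UV_n\|$. With probability $1/2$, $V_n$ is a fresh copy of $\eta$. By Lemma 3, the conditional probability that $\|UX_n\|\ge b\,\mathcal R(U)$ is therefore at least $\frac12\cdot\frac12\cdot\frac14$. Lemma 6(a) now gives
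$$\Pr\{\|UX_n\|\ge b\,c(K_n)\}\ge\Pr(E_n)/16.\tag{10}$$
Since $\Pr(E_n)\to1$, the result holds with $c=bc_*$. ∎

In particular, even hat matrices of polynomially growing norm leave an error of order at least $1/\ln n$, with probability bounded away from zero.

Assumption A3 of [19] forces $\rho$ to be compact. The next result shows that compactness does not remove the obstruction.

**Theorem 2.** *Suppose that $B$ has a complemented subspace isomorphic to $Y\oplus Y$, where $Y$ has a Schauder basis and fails the HAP. There is an ARB(1) process with compact $\rho$, bounded symmetric innovations and injective covariance, and there are constants $\delta_K>0$, $K\geq1$, such that:*

*(a) for every $K$, almost surely, $\displaystyle\liminf_{n\to\infty}\inf_{T\in\mathcal S_n(K)}\|T-\rho\|_{\mathcal L(B)}\ge\delta_K$;*

*(b) for every $K$ and all estimators $\widehat\rho_n\in\mathcal S_n(K)$,*
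$$\liminf_{n\to\infty}\Pr\{\|\widehat\rho_nX_n-\rho X_n\|\ge\delta_K\}\ge1/16;$$

*(c) $\|\Pi^k\rho-\rho\|_{\mathcal L(B)}\ge\delta_1$ for every Kuelbs space and every $k$.*

*Proof.* Take the process (3) under Assumption N, and put $\delta_K=\min(1,b)\,c(K)$. Parts (a) and (c) follow from Lemmas 5 and 6 and inequality (2). The proof of (10) applies unchanged and gives (b). ∎

**Corollary 1.** *For the processes of Theorems 1 and 2, neither the component-wise estimator of [19] nor the ridge estimator is predictively consistent. This remains true when the Kuelbs space and the regularization parameter depend on $n$, on $X_0,\dots,X_{n-1}$ and on the true law.*

*Proof.* By Lemma 1, all these estimators belong to $\mathcal S_n(2)$. ∎

**Theorem 3.** *The following are equivalent.*

*(a) $B$ has the HAP.*

*(b) For every ARB(1) process in $B$, there is a predictively consistent sequence $\widehat\rho_n\in\mathcal S_n(1)$, whose tuning may depend on the law of the process.*

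*(c) For every bounded ARB(1) process in $B$ with $\rho=I/3$ and injective covariance, there are $K<\infty$ and a predictively consistent sequence $\widehat\rho_n\in\mathcal S_n(K)$, both of which may depend on the law.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Theorem 1.

Assume (a). For each $i\ge1$, take $R_i$ and its functionals $\varphi_a,\psi_a$ from Lemma 8 with $\delta=1/i$. Set
$$T_{n,i}=\frac1{n-1}\sum_{s=1}^{n-1}\Big\{\sum_a\psi_a(X_{s-1})\varphi_a\Big\}\otimes X_s .$$
Since $\mathrm E\{\psi_a(X_0)X_1\}=\rho C\psi_a$, the ergodic theorem gives $T_{n,i}\to\rho R_i$ almost surely in $\mathcal L(B)$.

The squared norm of the hat matrix is the largest eigenvalue of $\widehat\Gamma_\psi\widehat\Gamma_\varphi$. These two factors are the empirical second moment matrices of $(\psi_a(X_t))_a$ and $(\varphi_a(X_t))_a$ over $0\le t\le n-2$. By the ergodic theorem, this eigenvalue converges almost surely to $\|\bar R_i\|^2<1$.

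Choose $n_1<n_2<\cdots$ so that, for every $n\ge n_i$, with probability at least $1-1/i$ the hat matrix has norm at most $1$ and $\|T_{n,i}-\rho R_i\|\le1/i$. For $n_i\le n<n_{i+1}$, let $\widehat\rho_n=T_{n,i}$ if its hat matrix has norm at most $1$. In all other cases let $\widehat\rho_n=0$. Then $\widehat\rho_n\in\mathcal S_n(1)$, and with probability at least $1-1/i$,
$$\|\widehat\rho_nX_n-\rho X_n\|\le\|X_n\|/i+\|\rho\|\,\|R_iX_n-X_n\|.$$
By stationarity, the right side tends to zero in $L^2$ as $n\to\infty$. This proves (b). ∎

## 6. Examples: Continuous functions, Lebesgue and Besov spaces

Each of the spaces $\mathcal C[0,1]$, $c_0$, $\ell^p$ and $L^p[0,1]$, with $1\le p<\infty$ and $p\ne2$, has a Schauder basis and is isomorphic to its square. Each contains $c_0$ or $\ell^p$, and so fails the HAP by (F2). Theorems 1 and 2 apply to all of them. In $\mathcal C[0,1]$, Corollary 1 covers principal components computed in $L^2[0,1]$ or in any other continuous inner product.

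Section 6 of [19] uses $B^0_{\infty,\infty}[0,1]$, normed by the supremum of the absolute wavelet coefficients, with $\widetilde H=H_2^{-\beta}[0,1]$. The closed span of the wavelets in this norm is isometric to $c_0$. Theorem 2 gives a bounded process in that span, with compact autocorrelation operator, whose component-wise predictor is inconsistent for every $\beta>1/2$ and every truncation sequence. Changing the functionals $F_n$ or the weights $t_n$ that define the Kuelbs norm in [19] does not restore consistency.

On the positive side, Theorem 3(b) holds in Hilbert spaces, in weak Hilbert spaces [18], and in the further spaces with the HAP constructed in [9]. By (F2), it can hold only in spaces that have every type below $2$ and every cotype above $2$.

## 7. Final comments

The lower bounds concern a class of methods, and the processes themselves can be predicted. Suppose that $B$ has a basis, with partial sum projections $P_m$, and that $C$ is injective. Let $T_{n,k}$ be the least squares estimator based on the first $k$ coordinates. It converges almost surely to $\rho L_k$, where $L_kX_0$ is the linear regression of $X_0$ on those coordinates. For every $f\in B^*$,
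$$\mathrm Ef(X_0-L_kX_0)^2\le\mathrm Ef(X_0-P_kX_0)^2\to0.$$
Hence $P_m\rho L_kX_0\to\rho X_0$ in $\mathbb L$ when first $k\to\infty$ and then $m\to\infty$. A diagonal choice makes $P_{m_n}T_{n,k_n}$ predictively consistent. For the processes of Theorems 1 and 2, this coarser truncation of the output necessarily takes the estimator out of the class of stable smoothers.

The results do not contradict the theorem of [19], because its Assumption A3 fails for our processes. They show that boundedness, injective covariance and compactness of $\rho$ are not enough for its conclusion, however the embedding is chosen.

The converse in Theorem 3 gives convergence in probability, for a smoother tuned to the law. We do not claim almost sure convergence, a fully data-driven tuning, or consistency of the component-wise estimator itself in every space with the HAP.
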